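# When can cross-validated ridge logistic regression solve quasi-complete separation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression (RR) gives finite estimates for separated data only if its tuning parameter is positive. Working with a one-step approximation to RR in saturated models, Šinkovec, Geroldinger, Heinze and Blagus found that the leave-one-out squared prediction error (Brier score) always selects a positive value under quasi-complete separation. We determine how far this guarantee extends for the exact estimator. Among smooth strictly proper scores, and for data in which every covariate pattern is observed at least twice, it holds if and only if the score is the Brier score and the patterns are in general position. We then bound the probability of failure in a common setting. A reference group of size $n$ follows the logistic model, a growing exposed group of size $O(n)$ has no events, and there is a fixed number of bounded adjustment covariates. If one of these is continuous and has a non-zero effect, every analytic strictly proper score selects zero with asymptotic probability at least $1/2$, under leave-one-out or $k$-fold cross-validation. The Brier score attains this bound, while for the deviance the probability tends to one. When the Brier score does give a finite log odds ratio in this setting, the estimate is $-\frac12\log n+O_p(1)$.

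***Keywords:*** Logistic regression; Separation; Ridge regression; Cross-validation; Proper scoring rules; Brier score.

## 1 Introduction

Maximum likelihood (ML) estimates in logistic regression fail to exist when a hyperplane in the covariate space has all events on one side and all non-events on the other, possibly with some subjects on the hyperplane itself [1]. The standard instance is an exposure group without events, which is a case of *quasi-complete separation*. Firth's correction [2, 3] gives finite estimates without tuning. Ridge regression (RR) [4] gives them for every positive tuning parameter $\lambda$, but $\lambda$ is usually chosen by cross-validation (CV), and CV may choose zero.

Šinkovec et al. [5] analyzed this problem in saturated models, replacing the ridge estimator by a one-step Newton approximation. They showed that the leave-one-out (LOO) deviance is often minimized at zero under quasi-complete separation. The LOO squared prediction error, by contrast, is minimized at zero only under complete separation. They proved this for any number of categories when all log odds are penalized, and for two categories when the intercept is unpenalized (Propositions 5 and 9 of their Additional file 1). Yet the same criterion selected zero in their multivariable data example, and they reported that it tends to shrink too much in realistic settings. Simulation studies have also documented the instability of tuning in sparse data [6, 7]. We know of no result that identifies the models and criteria for which the guarantee holds.

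In this paper we identify them. For the exact ridge estimator, smooth strictly proper scores and replicated covariate patterns, the guarantee holds precisely when the criterion is the squared prediction error and the patterns are in general position (Theorem 1). We then show that failure is common outside this class. For an exposure group without events, adjusted for a continuous covariate with a non-zero effect, no analytic strictly proper score has a limiting failure probability below $1/2$. This bound, which needs the regularity conditions of Section 3.2, is attained (Theorem 2 and Corollary 1).

Several ideas used here have precedents. Probability $1/2$ at the boundary of a parameter space goes back to Chernoff [8]. The comparison of LOO and in-sample criteria follows Stone [9]. Dæhlen, Hjort and Hobæk Haff [10] develop large-sample theory for tuned estimators defined by regular estimating equations. Under separation the solution at $\lambda=0$ is infinite, and we need an expansion whose relative error stays small all the way to that endpoint. Splitting a separated fit into a diverging and a bounded part is familiar from Ji and Telgarsky [11].

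Section 2 defines the estimator and the criteria, and Section 3 states the results. Examples and a discussion follow. All proofs are in Additional file 1.

## 2 Methods

Subject $i=1,\ldots,N$ has outcome $y_i\in\{0,1\}$ and covariate vector $x_i\in\mathbb R^K$, $K\ge1$. The model is
$$\pi_i=\sigma(\beta_0+x_i^T\beta),\qquad \sigma(\eta)=1/(1+e^{-\eta}),$$
with log-likelihood $l(\beta_0,\beta)$.

### 2.1 Ridge regression

For $0<\lambda<\infty$ the ridge estimate minimizes
$$-l(\beta_0,\beta)+\frac\lambda2\|\beta\|^2 ,$$
and $\lambda=\infty$ means $\beta=0$. The intercept is not penalized. Any scaling of the covariates is done once, before CV. If all outcomes in a training set are equal, the fitted probability is taken to be that common value.

### 2.2 Tuning criteria

By a *score* we mean a loss of the form
$$S(0,p)=\int_0^p r\,\omega(r)\,dr,\qquad S(1,p)=\int_p^1(1-r)\,\omega(r)\,dr ,$$
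where the weight $\omega$ is positive and continuously differentiable on $(0,1)$, and both integrals are finite for $0<p<1$. This is the standard representation of smooth strictly proper scoring rules [12, 13]. We call the score *analytic* if $\omega$ is real analytic.

The weight $\omega=2$ gives the squared prediction error, or Brier score, $(y-p)^2$. The weight $\omega(p)=2/\{p(1-p)\}$ gives the deviance. Multiplying $\omega$ by a constant does not affect tuning.

Let $\hat\pi_{(-i)}(\lambda)$ be the prediction for subject $i$ from the ridge fit without that subject. The LOO criterion is
$$\mathrm{CV}(\lambda)=\sum_{i=1}^N S\big(y_i,\hat\pi_{(-i)}(\lambda)\big),\qquad \mathrm{CV}(0)=\liminf_{\lambda\downarrow0}\mathrm{CV}(\lambda).$$
In $k$-fold CV the whole fold containing $i$ is left out. We write

- $\lambda^*=0$ if $\mathrm{CV}(\lambda)>\mathrm{CV}(0)$ for all $\lambda\in(0,\infty]$;
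- $\lambda^*>0$ if $\mathrm{CV}(\lambda)<\mathrm{CV}(0)$ for some $\lambda$. In this case $\lambda^*$ denotes any global minimizer.

For separated data, $\lambda^*=0$ means that tuned RR has no finite solution.

### 2.3 Covariate patterns and separation

Data are *completely separated* if some affine function $\varphi$ satisfies $(2y_i-1)\varphi(x_i)>0$ for all $i$. They are *quasi-completely separated* if no such function exists, but some non-zero affine function satisfies the weak inequalities.

A *design* is a finite set $\mathcal X\subset\mathbb R^K$ of covariate patterns that is not contained in a hyperplane. A *replicated data set on* $\mathcal X$ has at least two subjects at every pattern of $\mathcal X$ and none elsewhere. A pattern is *mixed* if both outcomes occur there, and *pure* otherwise.

The design is in *general position* if no hyperplane contains more than $K$ patterns. Equivalently, any $K+1$ patterns are affinely independent. Examples are saturated models, models with one covariate, polynomial dose-response models, and the additive model with two binary covariates. The full factorial design with three binary covariates and no interactions is not in general position.

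## 3 Theoretical results

### 3.1 When is a positive tuning parameter guaranteed?

This subsection concerns LOO CV.

**Theorem 1.** *For a design $\mathcal X$ and a score $S$, the following are equivalent.*

*(a) $\lambda^*>0$ for every quasi-completely separated replicated data set on $\mathcal X$.*

*(b) $S$ is a multiple of the Brier score and $\mathcal X$ is in general position.*

*If (b) fails, some quasi-completely separated replicated data set on $\mathcal X$ has $\lambda^*=0$ and has at least two events and two non-events at every mixed pattern.*

The theorem is the combination of three propositions.

**Proposition 1.** *If $\mathcal X$ is in general position, the Brier score gives $\lambda^*>0$ for every quasi-completely separated replicated data set on $\mathcal X$.*

**Proposition 2.** *Let $\mathcal X$ be any design and suppose that $\omega'(p^*)<0$ for some $p^*\in(0,1)$. Place $n$ subjects with $a_1$ events at a vertex of the convex hull of $\mathcal X$, and $m$ subjects without events at each other pattern. Along any sequence with $n,m\to\infty$ and $a_1/n\to p^*$, eventually $\lambda^*=0$. If $\omega'(p^*)>0$, the same holds when the other patterns contain only events.*

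**Proposition 3.** *If $\mathcal X$ is not in general position, the Brier score gives $\lambda^*=0$ for some data set of the kind described in the last sentence of Theorem 1.*

The reason behind these results is as follows. A small penalty moves the predictions at mixed patterns by an amount that is typically of order $\lambda\log(1/\lambda)$. It also stabilizes the LOO predictions, but that benefit is only of order $\lambda$. A guarantee therefore requires the first-order effect of the movement to cancel. This cancellation occurs for the Brier score when the mixed patterns are affinely independent.

**Remark 1.** Under complete separation with both outcomes present, a replicated data set has $\mathrm{CV}(0)=0$ by Lemma 1 below. Hence $\lambda^*=0$ for every design and every score.

### 3.2 How often does tuning fail after adjustment?

Consider $n$ reference subjects ($s_i=0$) and $m$ exposed subjects ($s_i=1$). Let $z_i\in\mathbb R^K$ consist of a leading 1 and $K-1$ adjustment covariates. Replication is no longer assumed. We write the model and the penalty as
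$$\pi_i=\sigma(z_i^T\theta-s_it),\qquad \frac\lambda2\big(\kappa t^2+\theta^TP\theta\big),\qquad P=\operatorname{diag}(0,1,\ldots,1).$$
Thus $-t$ is the log odds ratio of exposure, and $\kappa$ reflects the scale on which exposure is coded. The covariates are non-random and, like $\kappa$, may depend on $n$. We assume the following.

- **(A1)** $K$ is fixed, $n,m\to\infty$ and $m=O(n)$. The quantities $\|z_i\|$, $\kappa$ and $1/\kappa$ are uniformly bounded.
- **(A2)** The empirical distributions of $z_i$ in the reference and exposed groups converge weakly to $Q_0$ and $Q_1$. The matrix $\int zz^T\,dQ_0$ is non-singular.
- **(A3)** The reference outcomes are independent, with event probabilities $\pi(z_i)=\sigma(z_i^T\theta^\circ)$ for a fixed $\theta^\circ$. No exposed subject has an event.

Assumption (A3) is the conditional law of a correctly specified model given that there are no exposed events, whatever the true exposure effect is.

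For $k$-fold CV we take $k\ge2$ fixed and the folds non-random. Each fold contains a fraction $1/k+o(1)$ of either group, and its two covariate distributions converge to $Q_0$ and $Q_1$.

Define
$$w(z)=\pi(z)\{1-\pi(z)\},\qquad h(z)=\omega(\pi(z))\,w(z),$$
$$J=\int w(z)zz^T\,dQ_0,\qquad u=\frac{\int e^{z^T\theta^\circ}z\,dQ_1}{\int e^{z^T\theta^\circ}\,dQ_1},\qquad d=J^{-1}u .$$
The first entry of $u$ is 1, so $d\neq0$. The last assumption excludes cancellation.

- **(A4)** The function $h(z)\,z^Td$ is not $Q_0$-almost surely equal to a linear function of $z$.

**Theorem 2.** *Assume (A1)–(A3), and use LOO or $k$-fold CV.*

*(i) If (A4) holds, then $\liminf\Pr(\lambda^*=0)\ge1/2$.*

*(ii) If (A4) holds and $S(0,p)=o(p)$ as $p\downarrow0$, then $\Pr(\lambda^*=0)$ and $\Pr(\lambda^*>0)$ both tend to $1/2$. If moreover $S(0,p)\asymp p^{1+\alpha}$ as $p\downarrow 0$, with $0<\alpha\le1$, then conditionally on $\lambda^*>0$ the tuned estimate satisfies*
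$$\hat t=\frac{\log n}{2\alpha}+O_p(1).$$

*(iii) If $\liminf_{p\downarrow0}S(0,p)/p>0$, then $\Pr(\lambda^*=0)\to1$, whether or not (A4) holds.*

Here $\asymp$ means that the ratio of the two sides stays between positive constants. We call an adjustment covariate *continuous* if, under $Q_0$, its conditional distribution given the other covariates almost surely has no atoms.

**Corollary 1.** *Assume (A1)–(A3), and suppose that some continuous adjustment covariate has a non-zero coefficient in $\theta^\circ$. Then every analytic score satisfies*
$$\liminf\Pr(\lambda^*=0)\ge\tfrac12$$
*under LOO or $k$-fold CV. The limit is $1/2$ for the Brier score and $1$ for the deviance. For the Brier score, $\hat t=\frac12\log n+O_p(1)$ conditionally on $\lambda^*>0$.*

## 4 Example

Take a binary exposure and an ordinal covariate $v\in\{-1,0,1\}$, entered linearly and uniformly distributed in both groups. Let the reference event probabilities be $1/4$, $1/2$ and $3/4$. Then
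$$J=\operatorname{diag}(5/24,\,1/8),\qquad u=(1,\,8/13)^T,\qquad d=(24/5,\,64/13)^T .$$
For the Brier score, the second difference of $h(z)z^Td$ over the three levels is $-6/5$, so (A4) holds. When the exposed group has no events, tuning therefore fails with probability tending to $1/2$. If the subjects with $v=0$ are removed, the remaining four patterns are in general position. The LOO Brier score then never fails on quasi-completely separated replicated data.

The endometrial cancer analysis in [5, Table 3] shows a similar contrast. In the univariable model the squared prediction error selected a positive value, $\lambda=0.02$, as Proposition 1 requires. After adjustment for two continuous covariates it selected zero. The deviance selected a positive value in the adjusted model, so the limit in Theorem 2(iii) should not be read as a prediction for a study of 79 patients.

## 5 Discussion

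The guarantee found in [5] holds for the exact ridge estimator and reaches beyond saturated models. General position is its exact limit. Changing the score cannot extend it, because every other score in our class already fails in a $2\times2$ table.

In the setting of Corollary 1, the finite estimates selected by the Brier score are also unsatisfactory. The fitted number of exposed events is of order $me^{-\hat t}$, that is, $m/\sqrt n$. For groups of comparable size, the model thus fits on the order of $\sqrt n$ events to a group in which none occurred. In a $2\times2$ table, Firth's correction fits fewer than half an event to such a group. This suggests a common cause for two observations in [5], namely that the criterion sometimes gives no shrinkage and often gives too much. In Theorem 2, the sign of one asymptotically normal statistic decides which of these happens.

The results have several limits. The counterexamples in Theorem 1 use a fixed scaling of the covariates, although Proposition 1 holds for every scaling. Theorem 2 keeps the number of covariates fixed, so it does not describe the benefit of adding noise covariates seen in [5]. Its probabilities are conditional on the absence of exposed events, which for large $m$ is likely only if the exposed risk is small. Finally, we consider only the minimization of a single cross-validated proper score. The $B$-tuning of [5], information criteria and pre-specified penalties lie outside this class.

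## 6 Conclusions

Among smooth strictly proper scores and for replicated data, LOO CV is guaranteed to solve quasi-complete separation only with the Brier score and patterns in general position. Under the conditions of Corollary 1, adjusting for one continuous risk factor makes every analytic score fail at least half of the time in the limit. An analyst who needs finite estimates in such models should not rely on CV alone to choose the penalty.

---

# Additional file 1: Proofs

Positive constants $c$ and $C$ may change from line to line. Since the intercept is unpenalized, translating or rotating the covariates leaves all fitted probabilities unchanged.

## S1 Preliminaries

Let pattern $x_j$ have $n_j\ge1$ subjects, event proportion $p_j$ and fitted probability $\pi_j$. Event counts need not be integers here.

**Lemma 1.** *Suppose that the mixed patterns are affinely independent. Suppose also that some affine function $\varphi$ is zero on them, positive where $p_j=1$, and negative where $p_j=0$. Then*
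$$\max_j|\pi_j-p_j|=O(\lambda\log^2\lambda)\qquad(\lambda\downarrow0),$$
*uniformly when the mixed proportions vary in a compact subset of $(0,1)$. The hypotheses persist after deleting one subject from a pattern with $n_j\ge2$.*

*Proof.* If all outcomes are equal, the bound holds by our convention. Otherwise scale $\varphi$ so that $|\varphi|\ge1$ on the pure patterns. Choose an affine $\psi$ with $\sigma(\psi(x_j))=p_j$ on the mixed patterns.

Up to a constant, the ridge objective is
$$\sum_j n_j\,\mathrm{KL}(p_j,\pi_j)+\lambda\|\beta\|^2/2,$$
where KL is the Bernoulli Kullback–Leibler divergence. At the linear predictor $\psi+\log(1/\lambda)\varphi$ this is $O(\lambda\log^2\lambda)$. Both of its non-negative terms satisfy the same bound at the minimum. In particular, $\|\beta\|=O(|\log\lambda|)$.

At a pure pattern $|\pi_j-p_j|\le\mathrm{KL}(p_j,\pi_j)$, which gives the claim there. The likelihood equations are
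$$\sum_jn_j(p_j-\pi_j)(1,x_j)=\lambda(0,\beta).$$
They give the claim at the mixed patterns, whose vectors $(1,x_j)$ are linearly independent.

A deletion can change the hypotheses only by making a mixed pattern pure. In that case, add to $\varphi$ a small multiple of an affine function that has the required sign at this pattern and vanishes at the other mixed patterns. ∎

Now fix a mixed pattern with $a_0$ non-events and $a_1$ events, and put $n=a_0+a_1$. Translate it to the origin, so that the intercept $b$ is its log odds. Let $V(b)$ be the minimum over $\beta$ of the penalty plus the negative log-likelihood of all other patterns.

Write $\sum'$ for a sum over those patterns, and put $W_j=n_j\pi_j(1-\pi_j)$. The function $V$ is smooth and convex, and at the minimizing $\beta$,
$$V'(b)={\sum}'n_j(\pi_j-p_j),\qquad \lambda\beta={\sum}'n_j(p_j-\pi_j)x_j, \tag{S1}$$
$$V''(b)=\min_v\Big\{{\sum}'W_j(1+x_j^Tv)^2+\lambda\|v\|^2\Big\}. \tag{S2}$$
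The last expression is the Schur complement of the Hessian. For $\lambda=\infty$ the formulas for $V'$ and $V''$ hold with $\beta=v=0$.

If the chosen pattern is given $n-1$ subjects and $a$ events, the ridge fit solves
$$(n-1)\sigma(b)+V'(b)=a. \tag{S3}$$
Deleting a non-event corresponds to $a=a_1$, and deleting an event to $a=a_1-1$. Denote the two resulting predictions by $\hat q_0$ and $\hat q_1$, and put
$$q_0=\frac{a_1}{n-1},\qquad q_1=\frac{a_1-1}{n-1},\qquad A=\frac{a_0a_1}{n-1}=a_0q_0=a_1(1-q_1).$$

## S2 Proof of Proposition 1

A weakly separating affine function vanishes at every mixed pattern. By general position, the patterns at which it vanishes are affinely independent. We can therefore perturb it so that it still vanishes at the mixed patterns and has the correct strict sign at every pure pattern.

Hence Lemma 1 applies to all LOO fits. There is a mixed pattern because the separation is not complete. There is a pure pattern because $\mathcal X$ is not contained in a hyperplane.

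By Lemma 1, the pure patterns contribute $O(\lambda^2\log^4\lambda)=o(\lambda)$ to $\mathrm{CV}(\lambda)$. A mixed pattern contributes
$$a_0\hat q_0^2+a_1(1-\hat q_1)^2=a_0q_0^2+a_1(1-q_1)^2+2A\Big(\hat q_0-\hat q_1-\frac1{n-1}\Big)+o(\lambda).$$
It thus suffices to prove, for each mixed pattern and all small $\lambda$, that
$$(n-1)(\hat q_0-\hat q_1)\le1-c\lambda. \tag{S4}$$

Let $a$ run through $(a_1-1,a_1)$ in (S3), and put $W=(n-1)\sigma'(b)\le n/4$. Implicit differentiation gives
$$(n-1)(\hat q_0-\hat q_1)=\int_{a_1-1}^{a_1}\frac{W}{W+V''(b)}\,da .$$
This remains valid if all outcomes become equal at an endpoint, because the fitted and observed totals of events agree. The integrand is at most 1. So it is enough to show that $V''(b)\ge c\lambda$ on the middle third of the interval, where Lemma 1 holds uniformly.

We first show that some other pattern has $W_j\ge c\lambda$. If there is another mixed pattern, its $W_j$ is bounded away from zero. Otherwise all other patterns are pure, and $n_j|p_j-\pi_j|\le2W_j$ for small $\lambda$. Moreover $\|\beta\|\to\infty$, since $b$ stays bounded while the log odds at the pure patterns diverge. Then (S1) gives $\sum'W_j\ge c\lambda\|\beta\|\ge c\lambda$.

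Keeping only such a pattern in (S2), we obtain
$$V''(b)\ge\lambda\min_v\{c(1+x_j^Tv)^2+\|v\|^2\}\ge c'\lambda .$$
This proves (S4). Hence $\mathrm{CV}(\lambda)\le\mathrm{CV}(0)-c\lambda+o(\lambda)$, and $\lambda^*>0$. ∎

## S3 Proof of Proposition 2

Exchanging events and non-events replaces $\omega(p)$ by $\omega(1-p)$, so we treat only $\omega'(p^*)<0$. Fix $\varepsilon>0$ such that $[p^*-2\varepsilon,p^*+2\varepsilon]\subset(0,1)$ and $\omega'<0$ on this interval. We take $n$ and $m$ large. Constants do not depend on $n$, $m$ or $\lambda$.

The only mixed pattern is a vertex, so Lemma 1 applies. Thus $\mathrm{CV}(0)=g(0)$, where
$$g(\delta)=a_0S(0,q_0-\delta)+a_1S(1,q_1-\delta).$$
Differentiating gives
$$g'(\delta)=A\{\omega(q_1-\delta)-\omega(q_0-\delta)\}+\delta\{a_0\omega(q_0-\delta)+a_1\omega(q_1-\delta)\}.$$
Since $A\asymp n$ and $q_0-q_1=1/(n-1)$,
$$g(\delta)-g(0)\ge c(\delta+n\delta^2)\qquad(0\le\delta\le\varepsilon). \tag{S5}$$

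Fix $\lambda\in(0,\infty]$. For $r=0,1$, write $\hat q_r=\sigma(b_r)$ and
$$\delta_r=q_r-\hat q_r=V'(b_r)/(n-1).$$
The function $V'=m\sum'\pi_j$ is positive and increasing. Hence (S3) gives
$$0<\delta_1\le\delta_0,\qquad 0<\hat q_0-\hat q_1\le1/(n-1).$$
The pure patterns contribute a non-negative amount to $\mathrm{CV}(\lambda)$, which we discard.

*Case $\delta_1>\varepsilon$.* The function $p\mapsto a_0S(0,p)+a_1S(1,p)$ decreases on $(0,a_1/n)$, and $\hat q_0>\hat q_1$. Therefore, by (S5),
$$\mathrm{CV}(\lambda)\ge a_0S(0,q_1-\varepsilon)+a_1S(1,q_1-\varepsilon)\ge g(\varepsilon)-C>g(0).$$

*Case $\delta_1\le\varepsilon$.* Now $b_0$ and $b_1$ are bounded, and $b_0-b_1\le C/n$. Let $\rho$ be the maximum of $V''/V'$ on $[b_1,b_0]$. Taking $v=0$ in (S2) shows that $\rho\le1$. Since $\delta_0/\delta_1\le\exp(C\rho/n)$, we have $n(\delta_0-\delta_1)\le C\rho\delta_1$. Consequently
$$\mathrm{CV}(\lambda)-\mathrm{CV}(0)\ge g(\delta_1)-g(0)-Cn(\delta_0-\delta_1)\ge\delta_1(c+cn\delta_1-C\rho). \tag{S6}$$
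This is positive if $n\delta_1$ exceeds a fixed constant.

Otherwise $V'\le C$ on $[b_1,b_0]$. For $b$ in this interval, put $\tau_j=-x_j^T\beta$ for the pure patterns and $\tau=\min_j\tau_j$. All these patterns have $\pi_j\le C/m$. So $\tau\ge\log m-C$, and in particular $\lambda<\infty$. Also
$$m\pi_j\le2V'(b)e^{-(\tau_j-\tau)},\qquad \lambda\|\beta\|^2={\sum}'m\pi_j\tau_j,$$
where the equality comes from (S1). Taking $v=\beta/\tau$ in (S2) gives
$$V''(b)\le\tau^{-2}{\sum}'m\pi_j\{(\tau_j-\tau)^2+\tau_j\}\le CV'(b)/\tau .$$
Thus $\rho\le C/\log m$, and (S6) is again positive. ∎

## S4 Proof of Theorem 2

Steps 1–5 treat LOO CV. For use in Proposition 3, we prove part (i) in a slightly larger setting. We allow a bounded number of *extra subjects*, with bounded $z_i$, with $1\le|s_i|\le C$, and with $y_i=1$ exactly when $s_i<0$.

All bounds below hold with probability tending to one, simultaneously for all indicated $i$ and $\lambda$. Constants do not depend on $n$, $i$ or $\lambda$.

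**Step 1: the reference group.** Let $L(\theta)$ be the negative log-likelihood of the reference group, and let $L_i$ be the same function without subject $i$. Denote their minimizers by $\hat\theta$ and $\hat\theta_i$.

The contribution of a reference subject $j$ is at least the positive part of $(1-2y_j)z_j^T\theta$. A law of large numbers, uniform on the unit sphere, therefore gives $L_i(\theta)\ge cn\|\theta\|$. Each penalized objective is a sum of non-negative terms and is $O(n)$ at the origin. So the $\theta$-components of all full and LOO fits lie in a fixed closed ball $\Theta$, as do $\hat\theta$ and $\hat\theta_i$. We choose $\Theta$ with $\theta^\circ$ in its interior.

On $\Theta$, the Hessians of $L$ and $L_i$ have eigenvalues in $[cn,Cn]$ and are $Cn$-Lipschitz. They differ from each other by $O(1)$, and $n^{-1}\nabla^2L(\theta^\circ)\to J$. In particular $\|\hat\theta_i-\hat\theta\|\le C/n$. The usual expansion holds:
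$$\hat\theta-\theta^\circ=(nJ)^{-1}\sum_{\rm ref}\{y_i-\pi(z_i)\}z_i+o_p(n^{-1/2}). \tag{S7}$$

Put
$$f_i(\theta)=S(y_i,\sigma(z_i^T\theta)),\qquad F=\sum_{\rm ref}f_i,\qquad \xi=n^{-1/2}\nabla F(\hat\theta).$$
The $f_i$ and their first two derivatives are bounded and equicontinuous on $\Theta$. Hence $F/n$ and its first two derivatives converge uniformly in probability. By strict propriety and (A2), the limit function has its unique minimum at $\theta^\circ$. Its Hessian there is the positive definite matrix $B=\int h(z)w(z)zz^T\,dQ_0$.

Since $\nabla f_i(\theta^\circ)=\{\pi(z_i)-y_i\}h(z_i)z_i$, expansion (S7) gives $\xi=O_p(1)$ and
$$Z:=-\xi^Td=n^{-1/2}\sum_{\rm ref}\{y_i-\pi(z_i)\}\{h(z_i)z_i^Td-z_i^TJ^{-1}Bd\}+o_p(1).$$
By the Lindeberg theorem, $Z$ converges in distribution to a centered normal variable with variance
$$\int w(z)\{h(z)z^Td-z^TJ^{-1}Bd\}^2\,dQ_0 .$$
This variance is positive under (A4).

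Finally, for all $\theta\in\Theta$,
$$cn\|\theta-\hat\theta\|^2\le F(\theta)-F(\hat\theta)-\sqrt n\,\xi^T(\theta-\hat\theta)\le Cn\|\theta-\hat\theta\|^2. \tag{S8}$$
The upper bound follows from the bounded second derivatives. In a small ball around $\theta^\circ$, the lower bound follows from the convergence of the Hessian. Outside that ball, $F(\theta)-F(\hat\theta)\ge cn$, while the linear term is $O_p(\sqrt n)$.

**Step 2: the separated subjects.** Let $M(\theta,t)$ be the negative log-likelihood of the exposed and extra subjects. For $0<\lambda<\infty$, define
$$U(\theta)=\min_t\{M(\theta,t)+\lambda\kappa t^2/2\}+\lambda\theta^TP\theta/2 .$$
The minimizing $t$ solves
$$\lambda\kappa t=\sum|s_i|\,|y_i-\pi_i|,$$
so it is positive. For $\theta\in\Theta$ we have $|y_i-\pi_i|\asymp e^{-|s_i|t}$, and hence
$$\lambda t\asymp me^{-t}. \tag{S9}$$
The same holds after deleting a subject. Thus $t+\log t=\log(m/\lambda)+O(1)$. At a given $\lambda$, all these values of $t$ therefore differ by $O(1)$.

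From now on, $(\theta_\lambda,t)$ denotes the full-data ridge fit. Put $\Delta=\theta_\lambda-\hat\theta$, and let
$$\mu=\sum_{\rm exposed}\pi_i\asymp me^{-t}$$
be the fitted number of exposed events. Let $G(\lambda)$ be the contribution of the exposed and extra subjects to $\mathrm{CV}(\lambda)$. Then
$$G(\lambda)\ge mS(0,ce^{-t}). \tag{S10}$$
This includes $\lambda=\infty$, where $t=0$. If there are no extra subjects and $t$ exceeds a fixed constant, then also
$$G(\lambda)\le mS(0,Ce^{-t}). \tag{S11}$$

The gradient of $U$ is $\sum(\pi_i-y_i)z_i+\lambda P\theta$, with the sum over the separated subjects. Its Hessian lies between $0$ and $\nabla^2_\theta M+\lambda P$. If $t\ge1$, then (S9) gives $\lambda\le C\mu/t$, and so
$$\sup_\Theta\|\nabla U\|+\sup_\Theta\|\nabla^2U\|\le C\mu . \tag{S12}$$
For exposed subjects, $\pi_i=e^{z_i^T\theta_\lambda-t}\{1+O(e^{-t})\}$. The extra subjects contribute $O(\mu/m)$ to the gradient. By (A2), for $t\ge1$,
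$$\nabla U(\theta_\lambda)=\mu\{u+O(\|\theta_\lambda-\theta^\circ\|+1/t)+o(1)\}, \tag{S13}$$
where the $o(1)$ term is uniform in $\lambda$.

Let $H$ be the average of $\nabla^2L$ on the segment from $\hat\theta$ to $\theta_\lambda$. The likelihood equations give
$$H\Delta=-\nabla U(\theta_\lambda),\qquad\text{so that}\qquad\|\Delta\|\le C\mu/n\quad\text{if }t\ge1. \tag{S14}$$

As $\lambda\downarrow0$ for fixed data, $t\to\infty$ and $\mu\to0$. Hence $G(\lambda)\to0$, and the $\theta$-component of the fit without reference subject $i$ tends to $\hat\theta_i$. It follows that
$$\mathrm{CV}(0)=\sum_{\rm ref}f_i(\hat\theta_i)=F(\hat\theta)+O(1).$$

**Step 3: excluding large penalties.** Deleting a subject cannot improve its own prediction. Indeed, adding the optimality inequalities for the fits with and without the subject shows that its log-likelihood is at least as large in the full fit. The score is a decreasing function of that log-likelihood. With (S8), this gives
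$$\mathrm{CV}(\lambda)-\mathrm{CV}(0)\ge G(\lambda)+F(\theta_\lambda)-F(\hat\theta)-C\ge G(\lambda)+cn\|\Delta\|^2-C(1+\|\xi\|^2).$$

Choose $T_n\to\infty$ so slowly that $T_n=o(\log n)$ and $mS(0,ce^{-T_n})\to\infty$, with $c$ as in (S10). Put
$$\Lambda_n=\{\lambda:\ t\ge T_n,\ \|\Delta\|\le n^{-1/4}\}.$$
Since $\xi=O_p(1)$, with probability tending to one we have $\mathrm{CV}(\lambda)>\mathrm{CV}(0)$ for every $\lambda\in(0,\infty]\setminus\Lambda_n$. The set $\Lambda_n$ contains all sufficiently small $\lambda$.

**Step 4: expansion on $\Lambda_n$.** For a reference subject $i$, let $\theta_{\lambda,i}$ minimize $L_i+U$, and put $\Delta_i=\theta_{\lambda,i}-\hat\theta_i$. Strong convexity gives $\|\theta_{\lambda,i}-\theta_\lambda\|\le C/n$.

As in (S14), $H_i\Delta_i=-\nabla U(\theta_{\lambda,i})$, where $H_i$ averages $\nabla^2L_i$ on the segment from $\hat\theta_i$ to $\theta_{\lambda,i}$. Corresponding points of the segments defining $H_i$ and $H$ are within $C/n$ of each other, so $\|H_i-H\|\le C$. By (S12) and (S14),
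$$H_i(\Delta_i-\Delta)=\nabla U(\theta_\lambda)-\nabla U(\theta_{\lambda,i})+(H-H_i)\Delta=O(\mu/n).$$
Thus $\|\Delta_i-\Delta\|\le C\mu/n^2$.

The averages of $\nabla f_i$ over the two segments are bounded and differ by $O(1/n)$. Therefore
$$f_i(\theta_{\lambda,i})-f_i(\hat\theta_i)=f_i(\theta_\lambda)-f_i(\hat\theta)+O(\mu/n^2).$$
Summing over $i$ gives
$$\mathrm{CV}(\lambda)-\mathrm{CV}(0)=G(\lambda)+F(\theta_\lambda)-F(\hat\theta)+O(\mu/n).$$

By (S13) and (S14), $\Delta=-(\mu/n)\{d+o_p(1)\}$ uniformly on $\Lambda_n$. Inserting this in (S8), we obtain
$$\mathrm{CV}(\lambda)-\mathrm{CV}(0)=G(\lambda)+\frac\mu{\sqrt n}\{Z+o_p(1)\}+\gamma_\lambda\frac{\mu^2}n,\qquad c\le\gamma_\lambda\le C, \tag{S15}$$
uniformly on $\Lambda_n$.

**Step 5: the three conclusions.** Fix $\varepsilon>0$. If $Z>\varepsilon$ and the error term in braces is below $\varepsilon/2$ in absolute value, then (S15) is positive throughout $\Lambda_n$. With Step 3, this gives $\lambda^*=0$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves (i).

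Under the assumption of (iii), (S10) gives $G(\lambda)\ge c\mu$ on $\Lambda_n$. This dominates the middle term of (S15), which proves (iii).

If $S(0,p)=o(p)$, then (S11) gives $G(\lambda)=o(\mu)$ as $\lambda\downarrow0$ for fixed data. If $Z<-\varepsilon$ and the error term is below $\varepsilon/2$ in absolute value, then (S15) is negative for small $\lambda$. Hence $\liminf\Pr(\lambda^*>0)\ge1/2$. Together with (i), this proves the first claim of (ii).

Now suppose that $S(0,p)\asymp p^{1+\alpha}$, and write $p=e^{-t}$. Then $G\asymp mp^{1+\alpha}$ on $\Lambda_n$, and $\mu^2/n\le Cmp^2\le Cmp^{1+\alpha}$. On the event $-1/\varepsilon<Z<-\varepsilon$, (S15) gives
$$cp^{1+\alpha}-\frac{Cp}{\sqrt n}\le\frac{\mathrm{CV}(\lambda)-\mathrm{CV}(0)}m\le Cp^{1+\alpha}-\frac{cp}{\sqrt n}\qquad(\lambda\in\Lambda_n),$$
with constants that depend on $\varepsilon$.

The value $t$ is continuous in $\lambda$ and covers $(0,\infty)$. So some $\lambda$ has $p=c_1n^{-1/(2\alpha)}$, where $c_1$ is a small constant. By (S14) this $\lambda$ belongs to $\Lambda_n$, and the upper bound there is at most $-cn^{-1/2-1/(2\alpha)}$.

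At a global minimizer the lower bound must then also be at most this negative number. This forces both $p^\alpha\le Cn^{-1/2}$ and $p\ge cn^{-1/(2\alpha)}$. Letting $\varepsilon\downarrow0$ completes (ii).

**Step 6: $k$-fold CV.** For fold $v$, let $\hat\theta_v$ be the ML estimate from the reference subjects outside the fold. Let $(\theta_{\lambda,v},t_v)$ be the ridge fit without the fold, and let $\mu_v$ be its fitted number of events among the exposed training subjects. Put $\Delta_v=\theta_{\lambda,v}-\hat\theta_v$. If $F_v$ is the sum of the $f_i$ in the fold, then
$$\mathrm{CV}(\lambda)-\mathrm{CV}(0)=G(\lambda)+\sum_v\{F_v(\theta_{\lambda,v})-F_v(\hat\theta_v)\}.$$

Steps 1 and 2 apply to each training set. They give $t_v=t+O(1)$, the bounds (S10) and (S11), and $\|\Delta_v\|\le C\mu/n$ for $t\ge1$. Inequality (S8) holds for $F_v$ around $\hat\theta_v$, with $\xi_v=n^{-1/2}\nabla F_v(\hat\theta_v)=O_p(1)$. The conclusion of Step 3 follows, with $\max_v\|\Delta_v\|$ in the definition of $\Lambda_n$.

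On $\Lambda_n$ we have $\mu_v/\mu=t_v/t\to1$ uniformly, because $\mu_v=\lambda\kappa t_v$ and $\mu=\lambda\kappa t$. Hence
$$\Delta_v=-\frac k{k-1}\,\frac\mu n\{d+o_p(1)\}.$$
Applying (S7) to each training set shows that the average of the $\hat\theta_v$ is $\hat\theta+o_p(n^{-1/2})$. Expanding $\nabla F_v$ around $\theta^\circ$ then gives $\sum_v\xi_v=\xi+o_p(1)$. So (S15) holds with $kZ/(k-1)$ in place of $Z$, and Step 5 applies. ∎

## S5 Proof of Corollary 1

Suppose that (A4) fails for an analytic score, so that $h(z)z^Td=z^T\zeta$ almost surely for some vector $\zeta$. By (A2), $z^Td\ne0$ with positive probability.

Condition on all covariates except the continuous one. We obtain a line on which $z^Td$ is not identically zero and on which the identity holds at uncountably many points. By analyticity it holds on the whole line.

Along this line, $\eta=z^T\theta^\circ$ runs through $\mathbb R$. Thus the positive function $\tilde h(\eta)=\omega(\sigma(\eta))\sigma'(\eta)$ satisfies
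$$\tilde h(\eta)(d_0+d_1\eta)=\zeta_0+\zeta_1\eta\qquad(\eta\in\mathbb R)$$
for constants with $(d_0,d_1)\ne(0,0)$. If $d_1\neq0$, the right side vanishes at the root of $d_0+d_1\eta$, so $\tilde h$ is constant. If $d_1=0$, then $\tilde h$ is affine and positive on $\mathbb R$, so it is again constant.

The score is therefore a multiple of the deviance, and Theorem 2(iii) applies. Every other analytic score satisfies (A4), and Theorem 2(i) applies. For the Brier score, use Theorem 2(ii) with $\alpha=1$. ∎

## S6 Proof of Proposition 3 and Theorem 1

We construct an instance of Theorem 2(i), with extra subjects, on the given design.

**Choice of a hyperplane.** Some hyperplane contains an affinely dependent set of patterns. Take a minimal such set $\mathcal C$, and let $\mathcal B\subset\mathcal C$ be an affine basis of its hull. Complete $\mathcal B$ to an affine basis of $\mathbb R^K$ with patterns $e_1,\ldots,e_r$, $r\ge1$. Among all such completions, choose one whose simplex has the smallest volume.

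Let $\varphi_l$ be the barycentric coordinate belonging to $e_l$. Replacing $e_l$ by a pattern $x$ multiplies the volume by $|\varphi_l(x)|$. By minimality,
$$\varphi_l(x)=0\quad\text{or}\quad|\varphi_l(x)|\ge1\qquad(x\in\mathcal X). \tag{S16}$$

The function $\varphi_0=1-\sum_{l=1}^r\varphi_l$ equals 1 on $\mathcal B$ and 0 at every $e_l$, so it is not constant. Hence
$$\sum_{l=1}^r\nabla\varphi_l^T\nabla\varphi_0=-\|\nabla\varphi_0\|^2\ne0 .$$
After relabeling, $\nabla\varphi_1^T\nabla\varphi_0\neq0$. Let $\mathcal H=\{\varphi_1=0\}$. The orthogonal projection of $e_1$ onto $\mathcal H$ is $e'=e_1-\nabla\varphi_1/\|\nabla\varphi_1\|^2$, and $\varphi_0(e')\ne0$.

Put $s=\varphi_1(x)$. Let $z$ consist of a 1 followed by orthonormal coordinates of the projection of $x$ onto $\mathcal H$. The model and the penalty then have the form of Section 3.2, with $\kappa=\|\nabla\varphi_1\|^2$.

**Verification of (A4).** Let $z_j$ run through the vectors of the patterns on $\mathcal H$. They span $\mathbb R^K$, because $\mathcal B\cup\{e_2,\ldots,e_r\}$ is an affine basis of $\mathcal H$. Let $u$ be the vector of $e_1$, which is also that of $e'$, and put $\bar d=(\sum_jz_jz_j^T)^{-1}u$.

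Then $u=\sum_j(z_j^T\bar d)z_j$. On $\mathcal H$ the function $\varphi_0$ is linear in $z$, so
$$0\neq\varphi_0(e')=\sum_j(z_j^T\bar d)\,\varphi_0(x_j).$$
Thus some pattern on $\mathcal H$ other than $e_2,\ldots,e_r$ has $z_j^T\bar d\ne0$.

This pattern has a non-zero coefficient in some linear relation $\sum_jc_jz_j=0$. If it belongs to $\mathcal C$, use the relation on $\mathcal C$, whose coefficients are all non-zero by minimality. Otherwise expand it in the affine basis of $\mathcal H$ given above. So the numbers $c_jz_j^T\bar d$ are not all zero.

The functions $\theta\mapsto\sigma'(z_j^T\theta)$ are linearly independent. Indeed, multiply them by $e^{-\theta_0}$, where $\theta_0$ is the intercept, and let $\theta_0\to-\infty$. The limits are distinct exponential functions of the remaining coordinates. We can therefore choose $\theta^\circ$ with
$$\sum_jc_j\,\sigma'(z_j^T\theta^\circ)\,z_j^T\bar d\ne0. \tag{S17}$$

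Let $Q_0$ give $z_j$ a mass proportional to $1/\sigma'(z_j^T\theta^\circ)$, and let $Q_1$ be the point mass at $u$. Then $J$ is proportional to $\sum_jz_jz_j^T$, so $d$ is a positive multiple of $\bar d$. For the Brier score, $h(z)=2\sigma'(z^T\theta^\circ)$. The relation $(c_j)$ annihilates every linear function of $z$, so (S17) proves (A4).

**The data set.** Distribute $n$ reference subjects over the patterns on $\mathcal H$ in proportions tending to $Q_0$, and draw their outcomes from the model with parameter $\theta^\circ$. Place $m=n$ subjects without events at $e_1$. At each remaining pattern place two subjects, with events exactly when $s<0$. By (S16), these are extra subjects of the kind allowed in Section S4.

With probability at least $1/2-o(1)$, we have $\lambda^*=0$ and every pattern on $\mathcal H$ has at least two events and two non-events. Any such realization is replicated and is quasi-completely separated by $-\varphi_1$. This proves Proposition 3.

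**Theorem 1.** Proposition 1 shows that (b) implies (a). If $\omega$ is not constant, then $\omega'(p^*)\neq0$ for some $p^*$, and Proposition 2 supplies the required data set. If $\omega$ is constant and $\mathcal X$ is not in general position, Proposition 3 supplies it. ∎
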